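\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathcal{T}}

\title{Dataset Distillation with Wide Random ReLU Features\\
Is Differentially Private without Added Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dataset distillation has been claimed to give ``privacy for free''. The analysis
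behind this claim was later found to assume a learner that is already private,
and the known guarantees are obtained by injecting noise. Whether distillation
itself protects its input has remained open. We answer this question for
distribution matching, the algorithm of the original claim, with one wide layer
of random ReLU features. Each update of this algorithm is an average over random
weights, and we prove that its sampling error acts as a Gaussian mechanism.
Suppose that $N$ records in $\R^d$ are distilled into $M$ separated points in $T$
steps of width $L\ge\mathrm{poly}(M,d)$. If the data have effective rank
$\Omega(M\log 2M)$, every record is protected with
$\eps=\tilde O(\sqrt{MTL}/N)$ and negligible $\delta$. A matching lower bound for
the sequence of updates holds for every such dataset and record, and at effective
rank $M$ privacy can fail completely. A deterministic safeguard, inactive on data
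of high effective rank, gives differential privacy on all datasets. Finally, on
non-linear multi-index tasks the distilled point reaches the principal subspace
while $\eps$ tends to zero.
\end{abstract}

\section{Introduction}

\subsection{Background}
Dataset distillation (DD) replaces a training set by a few synthetic points on
which a model can be trained instead \citep{wang2018,zhao2021,zhao2023}. None of
these points is a real record, so one may hope that they are safe to publish.
\citet{dong2022} argued that this is the case for distribution matching (DM), and
that a single record has influence $O(M/N)$ when $N$ records are distilled into
$M$ points.

\citet{carlini2022} raised three objections that concern theory. First, the
analysis assumes that the downstream learner samples from a Gibbs distribution,
which is private without any distillation. Second, it treats linear features, for
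which DM only copies the mean of the data. Third, on a crafted dataset, an attack
detects a record perfectly. Later methods secure differential privacy by adding
Gaussian noise \citep{chen2022,zheng2024,thakur2026}. The original question is
thus unanswered. \emph{Does distillation with no added noise protect the records
in any regime where it learns something, and if so, by how much?}

Our starting point is an idea of \citet{kinoshita2026}, who do not consider
privacy. They write a distilled point as an average over randomly initialized
neurons and split it in two. The population term multiplies the point by the
expected Hessian of the task, and thereby encodes its low-dimensional structure.
The remainder is a Monte Carlo fluctuation, which they bound from above as an
error. We bound the corresponding fluctuation for DM from \emph{below}, in every
direction, and show that it hides the contribution of any one record. The
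population term then provides utility and the fluctuation provides privacy.

\begin{table}[t]
\centering\small
\caption{Privacy statements for dataset distillation.}
\label{tab:comp}
\begin{tabular}{llll}
\toprule
 & Features & Added noise & Statement\\ \midrule
\citet{dong2022} & Linear & None & KL bound, assuming a Gibbs learner\\
\citet{carlini2022} & ConvNet & None & Empirical attack on a crafted dataset\\
\citet{zheng2024} & Non-linear & Gaussian & Differential privacy\\
\textbf{This paper} & \textbf{ReLU} & \textbf{None} &
$\eps=\tilde\Theta(\sqrt{MTL}/N)$, negligible $\delta$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove a privacy guarantee for DM whose only source of randomness is the
network weights (Theorems~\ref{th:main} and~\ref{th:all}). We know of no earlier
guarantee of this kind for DD. See Table~\ref{tab:comp}.
\item We show that the rate and the rank condition are optimal up to logarithms,
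and that running DM to convergence destroys privacy (Theorem~\ref{th:lower}).
\item We show that DM learns a direction in the principal subspace of a
multi-index task, from a class with mean zero, at vanishing privacy cost
(Theorem~\ref{th:utility}).
\item Our main tool is a general theorem. Under a mild continuity condition, an
average of many i.i.d.\ vectors is nearly as private as the Gaussian mechanism
with the same covariance (Theorem~\ref{th:avg}).
\end{itemize}

\subsection{Related Works}
Private variants of gradient matching and DM perturb the signal computed from the
real data \citep{chen2022,zheng2024}. Without such noise the evidence is
empirical, and includes recent attacks on distilled datasets \citep{chen2026}.
\citet{kinoshita2026} study what gradient matching learns on multi-index models,
building on \citet{damian2022}.

Some randomized algorithms are known to be private by themselves. Examples are
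the Johnson--Lindenstrauss transform of a well-conditioned matrix
\citep{blocki2012}, posterior sampling \citep{wang2015} and the Flajolet--Martin
sketch \citep{smith2020}. The first is the closest in spirit to our result. In
these examples the law of the output is explicit, which is not the case for a
ReLU gradient. On the negative side, \citet{gupta2025} show that the noise of
zeroth-order optimization does not give worst-case privacy, because it can
vanish. The same obstacle appears here and explains our rank condition.

A central limit theorem alone does not suffice for our purpose. Its additive
error, of order $L^{-1/2}$, would enter $\delta$, whereas publishing a random
subset of the records already achieves $\delta=M/N$. We prove a multiplicative
comparison instead. It combines Lindeberg's replacement method with the splitting
of a smooth component, a standard device in total variation limit theorems
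\citep{bally2016}.

\paragraph{Organization} Section~\ref{sec:prelim} recalls privacy and DM, and
Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states the
privacy results, Section~\ref{sec:app} applies them to multi-index tasks, and
Section~\ref{sec:disc} discusses their scope. The appendices contain all proofs.

\paragraph{Notation} $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_p$
is the $L^p$ norm of a random variable. We write $\sigma(t)=\max\{t,0\}$ and
assume $d\ge2$. The positive constants $c,C$ may change from line to line. Unless
stated otherwise, they depend only on the number $K$ of
Definition~\ref{def:adm}. $\tilde O$ and $\tilde\Theta$ hide powers of
$\iota:=\log(2NLTMd/\delta)$, where $\delta\in(0,1/2)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}
Two datasets are \emph{neighbors} if they differ by the replacement of one
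record.

\begin{definition}[\citealp{dwork2014}]
We write $X\approx_{\eps,\delta}X'$ if $\P(X\in E)\le e^\eps\P(X'\in E)+\delta$
for all measurable $E$, and the same holds with $X$ and $X'$ exchanged. An
algorithm is $(\eps,\delta)$-\emph{differentially private} if its outputs on any
two neighbors satisfy this relation.
\end{definition}

The relation is preserved when the same randomized map is applied to both sides.

\subsection{Distribution Matching}
DM \citep{zhao2023} treats each class as a separate problem. At each step it
draws a new random network, computes the mean features of the real and of the
synthetic points, and takes a gradient step on their squared distance. As in
\citet{dong2022}, we consider one class. Different classes are understood to use
independent networks.

\section{Problem Setting and Assumptions}\label{sec:setting}

\subsection{Task Setup}
The dataset $D=(x_1,\dots,x_N)$ consists of unit vectors in $\R^d$. The synthetic
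set is $S=(s_1,\dots,s_M)\in\R^{d\times M}$. The matrix
$\Gamma_D=\frac1N\sum_nx_nx_n^\top$ has trace one, so $1/\|\Gamma_D\|$ is its
\emph{effective rank}.

\begin{assumption}[Spread data]\label{as:spread}
$\|\Gamma_D\|\le\gamma^2$, where $\gamma^2:=c_*/(M\log 2M)$ and $c_*\le1/2$ is
the constant fixed in Lemma~\ref{lem:var}.
\end{assumption}

This is a deterministic condition. It says that the data occupy more directions
than the synthetic set can reproduce. For nearly isotropic data it amounts to
$d\ge CM\log 2M$.

\subsection{Feature Model}
For a weight vector $w\sim N(0,I_d)$, define the mean features and their residual
by
\[
\mu_D(w)=\frac1N\sum_{n}\sigma(\ip{w}{x_n}),\qquad
\mu_S(w)=\frac1M\sum_{m}\sigma(\ip{w}{s_m}),\qquad R=\mu_D-\mu_S .
\]
With independent weights $w_1,\dots,w_L$, the DM loss is
$\frac1{2L}\sum_jR(w_j)^2$. Its gradient in $S$ is $-Z/M$, where
\begin{equation}\label{eq:Z}
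Z=\frac1L\sum_{j=1}^LR(w_j)\,v(w_j)\in\R^{Md},\qquad
v(w)=\big(w\,\one\{\ip{w}{s_m}>0\}\big)_{m\le M}.
\end{equation}
We write $Z_m\in\R^d$ for the $m$-th block and $\bar Z=\bar Z(D,S)$ for the mean
over the weights. For a two-layer network with zero output and squared loss,
$\mu_D(w_j)$ is, up to the class label, the gradient in the $j$-th output weight.
DM is therefore also gradient matching on the last layer.

\subsection{Optimization Dynamics and Algorithms}

\begin{definition}\label{def:adm}
Fix $K\ge4$. The set $S$ is \emph{admissible} if its columns are unit vectors,
$\|S\|^2\le K$, and $|\ip{s_m}{s_{m'}}|\le1-1/K$ for $m\ne m'$.
\end{definition}

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm 1: Distribution Matching}\\[2pt]
Draw $S^{(0)}$ independently of $D$. For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item If $S^{(t-1)}$ is not admissible, stop.
\item Draw fresh weights, compute $Z^{(t)}$ by \eqref{eq:Z} at $S^{(t-1)}$, and
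discard the weights.
\item Compute $S^{(t)}$ from $S^{(0)},Z^{(1)},\dots,Z^{(t)}$ by any fixed rule.
\end{enumerate}
Return the last iterate.}}
\end{center}

Step 3 allows momentum, Adam and so on. The \emph{standard rule} is
$s_m\leftarrow(s_m+\eta Z_m)/\|s_m+\eta Z_m\|$. Step 1 does not read the real
data, and under the standard rule it is vacuous for $M=1$.

The \emph{transcript} $\Tr(D)$ consists of $S^{(0)}$ and all the computed
$Z^{(t)}$. It determines every iterate. The adversary may see the transcript and
know all other records. Only the weights are secret.

\section{Main Result}\label{sec:main}

\subsection{Privacy from Random Weights}
Put $L_0:=Md^2\iota^5$.

\begin{theorem}[Privacy without added noise]\label{th:main}
There is a constant $C$ with the following property. Suppose that $L\ge CL_0$ and
\begin{equation}\label{eq:eps}
\eps:=C\,\frac{\sqrt{MT\iota}}{N}\big(\sqrt{L\iota}+L_0\big)\le1 .
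\end{equation}
If $D$ satisfies Assumption~\ref{as:spread} and $D'$ is any neighbor of $D$, then
$\Tr(D)\approx_{\eps,\delta}\Tr(D')$. For $L\ge L_0^2$ this gives
$\eps=\tilde O(\sqrt{MTL}/N)$.
\end{theorem}

The record in question may be an arbitrary outlier. The dependence on $\delta$ is
polylogarithmic, so $\delta$ can be far below $M/N$.

The assumption on $D$ can be enforced without randomness. Let
$\mu_{\mathrm U}(w)$ be the mean feature of the uniform distribution on the unit
sphere, which is a known multiple of $\|w\|$. The \emph{safeguarded} algorithm
replaces $\mu_D$ in \eqref{eq:Z} by
\[
\alpha_D\mu_D+(1-\alpha_D)\mu_{\mathrm U},\qquad
\alpha_D=\min\{1,\gamma\|\Gamma_D\|^{-1/2}\}.
\]
\citet{blocki2012} similarly mix their input with a fixed well-conditioned one.

\begin{theorem}[All datasets]\label{th:all}
Let $d\ge\gamma^{-2}$, let $L$ and $\eps$ be as in Theorem~\ref{th:main}, and
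suppose $2\eps/\gamma\le1$. The transcript of the safeguarded algorithm is
$(2\eps/\gamma,\delta)$-differentially private. Under Assumption~\ref{as:spread}
this algorithm coincides with Algorithm 1.
\end{theorem}

The next statement gives conditions under which the admissibility test can be
dropped.

\begin{proposition}\label{prop:nostop}
Let $M\ge3$ and let $S^{(0)}$ be a regular simplex, that is, unit vectors with
inner products $-1/(M-1)$. Use the standard rule with $\eta\le c$. If
$\|\Gamma_D\|\le cM^{-4}$ and $L\ge C(1+\eta T)Md\iota$, then on $D$, and on each
of its neighbors, all iterates are admissible with probability at least
$1-\delta$. In this case Theorem~\ref{th:main} holds without Step 1, with
$5\delta$ in place of $\delta$.
\end{proposition}

The three statements are proved in Appendix~\ref{app:privacy}.

\subsection{Limits of the Guarantee}

\begin{theorem}[Lower bounds]\label{th:lower}
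Let $D'$ be obtained from $D$ by replacing any one record $x$ by $-x$.
\begin{enumerate}
\item[(a)] Suppose that $D$ satisfies Assumption~\ref{as:spread} and that
Algorithm 1 makes at least $T/2$ steps in expectation on $D'$. If
$\Tr(D)\approx_{\eps,\delta}\Tr(D')$, then
\[
\eps+\sqrt\delta\ge c\min\big\{1,\sqrt{MTL}/N\big\}.
\]
\item[(b)] For $S$ with unit columns put $P=I-s_1s_1^\top$, and say that $S$
\emph{has converged for} $D$ if $\|P\bar Z_1(D,S)\|<\|Px\|/(4N)$. Consider any
algorithm whose output has converged for its input with probability at least
$1-\beta$, on both $D$ and $D'$. If its two outputs satisfy
$\approx_{\eps,\delta}$, then $\delta\ge1-(1+e^\eps)\beta$.
\item[(c)] If $M\le d$ and $M$ divides $N$, there are a dataset of effective rank
$M$ and an admissible start for which $\Tr(D)\approx_{\eps,\delta}\Tr(D')$ forces
$\delta\ge1-2^{-L}$, whatever $\eps$ is.
\end{enumerate}
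\end{theorem}

See Appendix~\ref{app:lower} for the proof. For $L\ge L_0^2$, the transcript on
spread data is thus private exactly until $MTL$ reaches $N^2$, up to logarithms.
Part (b) concerns the released set alone and allows a secret start. It shows that
a privacy analysis cannot be based on exact minimizers of the population DM loss.
Part (c) follows the examples of \citet{carlini2022} and \citet{gupta2025}.

\subsection{Proof Sketch}

\paragraph{(i) The fluctuation is large in every direction} On spread data
$\mu_D(w)$ is nearly constant, while $\mu_S(w)$ fluctuates at scale $M^{-1/2}$
for every admissible $S$. We deduce that the covariance of $R(w)v(w)$ dominates
$\frac cM\E[v(w)v(w)^\top]$. One record therefore moves the mean of $R(w)v(w)$ by
$O(\sqrt M/N)$ in the Mahalanobis norm.

\paragraph{(ii) Averages behave like the Gaussian mechanism} We reweight the law
of one neuron under $D$ so that its mean equals the mean under $D'$. Over $L$
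neurons, this costs the privacy loss of a Gaussian shift. We then replace the
reweighted neurons by those of $D'$, one at a time. The means agree, so each
replacement has only a second-order effect. The random norms $\|w_j\|$ smooth the
sum enough to make this effect multiplicative.

\paragraph{(iii) Composition} The bound for one step is uniform over admissible
$S$, so it composes over $T$ steps for any optimizer.

\section{Application to Multi-Index Tasks}\label{sec:app}

It remains to see that DM learns something before the budget $MTL\approx N^2$ is
spent. We use a classification version of the task of \citet{kinoshita2026}.

\begin{assumption}\label{as:task}
Let $g\sim N(0,I_d)$ and $\P(y=1\mid g)=\sigma^*(B^\top g)$. Here
$B\in\R^{d\times r}$ has orthonormal columns, and $\sigma^*:\R^r\to[0,1]$ is even
and does not depend on $d$. The records are i.i.d.\ copies of $g/\|g\|$
conditioned on $y=1$. The matrix $H=\E[gg^\top\mid y=1]-I$ has a positive
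eigenvalue.
\end{assumption}

The range of $H$ lies in the principal subspace $S^*=\mathrm{col}(B)$. For smooth
$\sigma^*$, Stein's identity shows that $H$ is a multiple of the expected
Hessian. If $H\ne0$, the eigenvalue condition holds for at least one of the two
classes. The class has mean zero, so matching linear features reveals nothing
about $S^*$ at the population level. A typical record is almost orthogonal to
$S^*$.

\begin{theorem}[Private encoding of the latent structure]\label{th:utility}
Under Assumption~\ref{as:task} there is a constant $C$, depending on $\sigma^*$
and $K$, with the following property. Let $d\ge C$, $N\ge Cd^3$,
$L=\lceil Cd^4\log d\rceil$ and $T=\lceil Cd\log d\rceil$. Run the standard rule
with $M=1$, $\eta=2$ and a uniformly random start. With probability at least
$0.99$, the dataset satisfies Assumption~\ref{as:spread} and the distilled unit
vector is within distance $d^{-1/2}$ of $S^*$. If $N$ and $1/\delta$ are at most
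polynomial in $d$, the value in \eqref{eq:eps} is
\[
\eps=\tilde O(d^{5/2}/N)=\tilde O(d^{-1/2}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:utility}. For $r=1$ the distilled point
recovers the index direction up to sign. By Theorem~\ref{th:all}, the safeguarded
algorithm has the same accuracy and is differentially private on all inputs, with
$\eps$ of the same order.

\section{Discussion and Conclusion}\label{sec:disc}

The privacy of DM comes from two imperfections. The synthetic set is too small to
match the data, so the residual never vanishes. The number of sampled neurons is
finite, so this residual produces noise. Theorem~\ref{th:lower} shows that
removing either imperfection can remove the protection.

\paragraph{Comparison with Prior Works} In our setting the $1/N$ scaling
suggested by \citet{dong2022} is correct, but its coefficient grows with the
computation spent. Our guarantee assumes nothing about the downstream learner,
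and it holds for non-linear features that learn more than the mean. The attack of
\citet{carlini2022} uses a class with one or two records, which lies on the
negative side of the rank threshold.

\paragraph{Extension to Deeper Networks} Suppose that, before the ReLU layer,
each point passes separately through a data-independent network with unit-norm
output. The gradient in the inputs is then a function of the gradient in the
features. Theorem~\ref{th:main} applies unchanged, provided that
Assumption~\ref{as:spread} and admissibility are imposed on the features.

\paragraph{Other Limitations} The width $L\ge CL_0$ is larger than those used in
practice, and our results do not certify existing ConvNet implementations. We use
full batches and exact arithmetic. The start must be independent of the data and
the random seed must stay secret. Theorem~\ref{th:lower}(a) concerns the
transcript, and the last iterate alone may be more private.
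Theorem~\ref{th:utility} treats one distilled point, and we do not claim that its
sample size is optimal among private algorithms.

\medskip
In conclusion, DM with wide random ReLU features is private without added noise
on spread data, for a bounded amount of computation. That amount is enough to
encode the low-dimensional structure of a non-linear task.

\section*{Impact Statement}
These guarantees hold only under the stated conditions. They should not be taken
as evidence that a distilled dataset produced in another way is safe to release.

\appendix

\section{Further Notations and Standard Tools}

We use Bernstein's inequality for bounded and for sub-exponential variables
\citep[Section 2.8]{vershynin2018}, and the following facts.

\begin{enumerate}
\item[(F1)] \emph{Composition} \citep[Theorem 3.20]{dwork2014}. Suppose that two
processes of $T$ steps have conditional laws satisfying
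$\approx_{\eps_1,\delta_1}$ at each step, given any common history. Then the
processes satisfy $\approx_{\eps',T\delta_1+\delta'}$ for every
$\delta'\in(0,1)$, with
$\eps'=\eps_1\sqrt{2T\log(1/\delta')}+T\eps_1(e^{\eps_1}-1)$.

\item[(F2)] \emph{Lipschitz functions} \citep{vershynin2018,pisier1986}. Let $f$
be $a$-Lipschitz, and let $w$ be standard Gaussian or uniform on the sphere of
radius $\sqrt d$. Then $\P(|f(w)-\E f|>t)\le2e^{-ct^2/a^2}$. In the Gaussian case
we also have $\Var f\le a^2$ and $\E|f-\E f|\le C\,\E\|\nabla f\|$.

\item[(F3)] \emph{Matrix Chernoff bound} \citep{tropp2012}. Let $X_i$ be
independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le b$ and
$\sum_i\E X_i\succeq aI$. Then $\sum_iX_i\succeq\frac a2I$ with probability at
least $1-ke^{-a/(8b)}$.

\item[(F4)] \emph{Hermite tensors} \citep[see][]{damian2022}. We have
$\E q(w)^2\ge\|\E[q(w)\mathrm{He}_k(w)]\|_F^2/k!$ for every $q\in L^2$. Moreover
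$\E[\sigma(\ip ws)\mathrm{He}_k(w)]=a_k\|s\|^{1-k}s^{\otimes k}$ for $s\neq0$,
where $a_k\ne0$ for even $k$.

\item[(F5)] \emph{Arc-cosine kernel} \citep{cho2009} \emph{and its gradient}. For
unit vectors $x,s$ at angle $\theta$,
\begin{align*}
\E[\sigma(\ip wx)\sigma(\ip ws)]&=\kappa(\cos\theta)
 :=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi},\\
\E[\sigma(\ip wx)\,w\,\one\{\ip ws>0\}]
 &=\frac{(\pi-\theta)x+(\sin\theta)s}{2\pi}.
\end{align*}
Differentiation gives $\kappa'\ge0$ and $\kappa''\ge1/(2\pi)$ on $(-1,1)$.
\end{enumerate}

Put $c_0=(2\pi)^{-1/2}$. We call $\mu:\R^d\to\R$ \emph{flat} if it is positively
homogeneous of degree one, has Gaussian mean $c_0$, and is $2\gamma$-Lipschitz.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $\mu_D$ has Gaussian mean $c_0$ and is
$\|\Gamma_D\|^{1/2}$-Lipschitz. Likewise $\mu_{\mathrm U}$ and, for admissible
$S$, $\mu_S$ have mean $c_0$, with Lipschitz constants $d^{-1/2}$ and
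$\sqrt{K/M}$.
\item[(ii)] For neighbors, $\mu_D-\mu_{D'}$ is $(2/N)$-Lipschitz,
$\|\Gamma_D-\Gamma_{D'}\|\le1/N$, and $\|\Gamma_{D'}\|\le2\|\Gamma_D\|$.
\item[(iii)] If $\mu_D$ is flat, $S$ is admissible and $1\le a\le L$, then
$\P(\|Z-\bar Z\|^2>Cda/L)\le2Md\,e^{-a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each unit vector $x$ has $\E\sigma(\ip wx)=c_0$. By the Cauchy--Schwarz
inequality,
\[
|\mu_D(w)-\mu_D(w')|\le\frac1N\sum_n|\ip{w-w'}{x_n}|
\le\|\Gamma_D\|^{1/2}\|w-w'\|.
\]
In the other two cases the second moment matrices are $I/d$ and $SS^\top/M$.

(ii) The first two claims are immediate. The matrix $\Gamma_D$ has trace one and
rank at most $N$, so $\|\Gamma_D\|\ge1/N$. This gives the third.

(iii) $R$ has mean zero and is $(C/\sqrt M)$-Lipschitz. By (F2), each of the $Md$
coordinates of $R(w)v(w)$ has sub-exponential norm at most $C/\sqrt M$. Apply
Bernstein's inequality to each coordinate.
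\end{proof}

\section{Privacy of Monte Carlo Averages}\label{app:avg}

The constants in this appendix are absolute.

\begin{theorem}\label{th:avg}
Let $\xi$ be a real random variable whose law dominates $p$ times the uniform law
on an interval $J$ of length $\omega\le1$. Let $(A,A')$ be a pair of random
vectors in $\R^k$, independent of $\xi$. Put $V=\xi A$, $V'=\xi A'$ and
$\Sigma=\mathrm{Cov}(V)$. Assume that, almost surely,
\[
\|A\|,\|A'\|,\|V\|,\|V'\|\le\Lambda,\qquad\|V-V'\|\le\Delta,
\]
and that $\Sigma$, $\E AA^\top$ and $\E A'A'^\top$ all dominate $\lambda I$ for
some $\lambda>0$. For $\ell\ge\log(4kL)$, define
\[
\nu=\|\Sigma^{-1/2}(\E V'-\E V)\|,\qquad
L_*=\frac{\ell^2\Lambda^2}{p\,\omega^2\lambda},\qquad
\eps_1=C\Big(\nu\sqrt{L\ell}+L_*\big(\nu+\tfrac\Delta\Lambda\big)\Big).
\]
If $L\ge CL_*$ and $\eps_1\le1$, then sums of $L$ i.i.d.\ copies satisfy, for
every measurable $E$,
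\[
\P\Big(\sum_jV'_j\in E\Big)\le
e^{\eps_1}\,\P\Big(\sum_jV_j\in E\Big)+9Le^{-\ell}.
\]
\end{theorem}

The term $\nu\sqrt{L\ell}$ is the privacy loss of a Gaussian mechanism with
covariance $L\Sigma$. The other term does not grow with $L$, except through
$\ell$.

\begin{proof}
Write $\beta=e^{-\ell}$.

\emph{Step 1: matching the means.} Let
$h(y)=\ip{\Sigma^{-1}(\E V'-\E V)}{y-\E V}$. Then $\E h(V)=0$, $\E h(V)^2=\nu^2$,
and
\[
|h(V)|\le\frac{2\Lambda\nu}{\sqrt\lambda}\le\frac{\nu\sqrt L}{\ell}\le\frac12 .
\]
Let $\tilde V$ have density $1+h$ with respect to the law of $V$. Then
\[
\E\tilde V=\E V+\E[Vh(V)]=\E V'.
\]
The likelihood ratio of $(\tilde V_j)_{j\le L}$ to $(V_j)_{j\le L}$ at the point
$(y_j)$ is at most $\exp\sum_jh(y_j)$. We have $\E h(\tilde V)=\nu^2$ and
$\E h(\tilde V)^2\le\frac32\nu^2$. By Bernstein's inequality, with probability at
least $1-\beta$,
\[
\sum_jh(\tilde V_j)\le L\nu^2+\nu\sqrt{3L\ell}+\tfrac43\nu\sqrt L
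\le5\nu\sqrt{L\ell}.
\]
Therefore
\begin{equation}\label{eq:tilt}
\P\Big(\sum_j\tilde V_j\in E\Big)\le
e^{5\nu\sqrt{L\ell}}\,\P\Big(\sum_jV_j\in E\Big)+\beta .
\end{equation}

\emph{Step 2: a Gaussian component.} Let $W$ be a sum of $L-1$ independent
vectors, each distributed as $\tilde V$ or as $V'$. We claim that $W$ is within
total variation distance $\beta$ of a vector $Y+\tau g$, where $g\sim N(0,I_k)$
is independent of $Y$ and
\begin{equation}\label{eq:tau}
\tau^2=c\,\ell\Lambda^2L/L_* .
\end{equation}
Let $\zeta=U+\varsigma g_0$, where $U$ is uniform on the middle half of $J$,
$g_0$ is an independent standard Gaussian, and $\varsigma=\omega/(10\sqrt\ell)$.
Then $\P(\zeta\notin J)\le2e^{-3\ell}\le\beta/(2L)$. Let $\zeta_J$ denote $\zeta$
conditioned on $J$. Its density is at most $4/\omega$, so the law of $\xi$
dominates $p/4$ times the law of $\zeta_J$.

Since $1+h\ge1/2$, the $i$-th summand can be generated as follows. Toss a coin
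$\chi_i$ with mean $p/8$. If $\chi_i=1$, output $\zeta_{J,i}A_i$, where $A_i$ is
an independent copy of $A$ or $A'$, as appropriate. Otherwise sample from a
residual law. Replacing every $\zeta_{J,i}$ by an unconditioned copy of $\zeta$
costs at most $\beta/2$ in total variation.

After this replacement, condition on everything except the Gaussians $g_{0,i}$.
The sum is then Gaussian with covariance $\varsigma^2\sum_i\chi_iA_iA_i^\top$. By
(F3), this covariance dominates $\tau^2I$ with $\tau^2=\varsigma^2pL\lambda/32$,
except with probability
\[
k\exp\big(-pL\lambda/(128\Lambda^2)\big)\le\beta/2.
\]
When it does, the Gaussian splits as $\tau g$ plus an independent part. This
value of $\tau^2$ has the form \eqref{eq:tau}, and the claim follows.

\emph{Step 3: relative derivative bounds.} Let
$\Psi(y)=\P(y+Y+\tau g\in E)+\beta$, and let $\one_y$ be the indicator of this
event. For a unit vector $a$,
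\[
\partial_a\Psi(y)=\tau^{-1}\E[\one_y\ip ga],\qquad
\partial_a^2\Psi(y)=\tau^{-2}\E[\one_y(\ip ga^2-1)].
\]
The event $|\ip ga|>2\sqrt\ell$ has probability at most $2\beta^2$. By the
Cauchy--Schwarz inequality it contributes at most $C\beta$ to each expectation.
Hence
\[
\|\nabla\Psi\|\le C\sqrt\ell\,\tau^{-1}\Psi,\qquad
\|\nabla^2\Psi\|\le C\ell\,\tau^{-2}\Psi .
\]
By \eqref{eq:tau} and $L\ge CL_*$, the first bound shows that $\Psi$ is within a
factor $2$ of $\Psi(0)$ on the ball $\|y\|\le\Lambda$. On this ball, the
remainder $Q(y)=\Psi(y)-\Psi(0)-\ip{\nabla\Psi(0)}y$ therefore satisfies
\[
|Q(y)|\le C\frac{L_*}L\Psi(0),\qquad
\|\nabla Q(y)\|\le C\frac{L_*}{L\Lambda}\Psi(0).
\]
Since $\E\tilde V=\E V'$, the affine part of $\Psi$ cancels, and
\begin{equation}\label{eq:swap}
\E\Psi(V')-\E\Psi(\tilde V)=\E[Q(V')-Q(V)]-\E[Q(V)h(V)]
\le\rho\,\E\Psi(\tilde V),
\end{equation}
where $\rho=C\frac{L_*}L\big(\frac\Delta\Lambda+\nu\big)$.

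\emph{Step 4: replacement.} Let
$p_j=\P(\sum_{i\le j}V_i'+\sum_{i>j}\tilde V_i\in E)$. Apply Steps 2 and 3 to the
sum of all terms except the $j$-th. By \eqref{eq:swap},
\[
p_j\le\E\Psi(V')\le(1+\rho)\,\E\Psi(\tilde V)\le(1+\rho)(p_{j-1}+2\beta).
\]
Hence $p_L\le e^{L\rho}(p_0+2L\beta)$. We bound $p_0$ by \eqref{eq:tilt}. Since
$L\rho+5\nu\sqrt{L\ell}\le\eps_1\le1$, the theorem follows.
\end{proof}

\section{Proof of Main Theorems: Privacy}\label{app:privacy}

\subsection{Lower Bound on the Fluctuation}
Fix an admissible $S$ and let $G=S^\top S$. For $z=(z_1,\dots,z_M)\in\R^{Md}$,
put
\[
q_z(w)=\ip z{v(w)}=\sum_m\ip{z_m}w\one\{\ip w{s_m}>0\}.
\]
The first lemma is a bound of the type used for local strong convexity of
two-layer networks \citep{zhong2017}. We need a constant that is free of $M$.

\begin{lemma}\label{lem:gram}
$\E q_z^2\ge c\|z\|^2$.
\end{lemma}

\begin{proof}
Choose an even $k\ge4$, depending only on $K$, such that
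$k^2K(1-1/K)^{k-4}\le1/2$. Differentiating the identity in (F4) at $s_m$ in the
direction $z_m$ gives $\E[q_z\mathrm{He}_k]=a_k\sum_mF_m$, where
\[
F_m=\sum_{i=1}^ks_m^{\otimes(i-1)}\otimes\bar z_m\otimes s_m^{\otimes(k-i)},
\qquad\bar z_m=z_m^\perp+\tfrac1k\ip{z_m}{s_m}s_m,
\]
and $z_m^\perp$ is the part of $z_m$ orthogonal to $s_m$. We have
\[
\|F_m\|_F^2=\ip{z_m}{s_m}^2+k\|z_m^\perp\|^2\ge\|z_m\|^2,\qquad
|\ip{F_m}{F_{m'}}|\le k^2|G_{mm'}|^{k-2}\|z_m\|\|z_{m'}\|.
\]
Since $\sum_{m'}G_{mm'}^2=\|S^\top s_m\|^2\le K$, the choice of $k$ gives
$\sum_{m'\ne m}k^2|G_{mm'}|^{k-2}\le1/2$. Hence
$\|\sum_mF_m\|_F^2\ge\|z\|^2/2$, and the inequality in (F4) concludes the proof.
\end{proof}

\begin{lemma}\label{lem:var}
If $c_*$ is small enough in terms of $K$, then for every flat $\mu$ and every
$z$,
\[
\Var\big((\mu-\mu_S)q_z\big)\ge\frac cM\,\E q_z^2 .
\]
\end{lemma}

\begin{proof}
Write $q=q_z$ and normalize $\E q^2=1$. Let $f=\sqrt M(c_0-\mu_S)$. It has mean
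zero and is $\sqrt K$-Lipschitz. Steps 1 to 3 show that $\Var(fq)\ge c$, with a
constant that does not depend on $c_*$.

\emph{Step 1: second moments.} Let $n\le M$ be the dimension of
$\mathrm{col}(S)$. Write $w=t\theta+w_\perp$, where $t\sim\chi_n$, $\theta$ is
uniform on the unit sphere of $\mathrm{col}(S)$, and $w_\perp$ is the orthogonal
part. These three are independent. The indicators in $q$ depend only on $\theta$,
so
\[
f=\sqrt M\,(c_0-t\mu_S(\theta)),\qquad
\E[q^2\mid t,\theta]=t^2b_1(\theta)+b_2(\theta)
\]
for some $b_1,b_2\ge0$. For any real $a$,
\[
\E(c_0-at)^2\ge c_0^2\,\Var(t)/\E t^2\ge c/n,
\]
because $\Var(\chi_n)$ is positive and tends to $1/2$. Weighting the law $\chi_n$
by $t^2$ gives the law $\chi_{n+2}$. Thus also
$\E[t^2(c_0-at)^2]\ge c\,\E t^2/(n+2)$. Averaging over $\theta$, we obtain
$\E f^2\ge c_1$ and $\E f^2q^2\ge c_1$ for a constant $c_1>0$.

\emph{Step 2: $f$ is often small.} We have $\E f=0$, $\E f^2\ge c_1$ and, by
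(F2), $\E f^4\le C$. H\"older's inequality gives $\E f_+=\E f_-\ge c$. Hence
$\P(f>0)$ and $\P(f<0)$ are both at least a constant $c_2>0$. We claim that
\begin{equation}\label{eq:small}
\P(|f|\le u)\ge c_3u\qquad\text{for }0<u\le1 .
\end{equation}
This is clear if the left side exceeds $c_2/2$. Otherwise
$\phi=\max\{-1,\min\{1,f/u\}\}$ takes each of the values $\pm1$ with probability
at least $c_2/2$. Then (F2) gives
\[
c_2\le\E|\phi-\E\phi|\le C\,\E\|\nabla\phi\|\le C\sqrt K\,\P(|f|\le u)/u.
\]

\emph{Step 3: centering.} Let $X=fq$. If $(\E X)^2\le c_1/2$, then
$\Var X\ge c_1/2$ by Step 1. Otherwise let $\mathcal A=\{|f|\le u\}$. The
triangle inequality in $L^2$ gives
\[
|\E X|\sqrt{\P(\mathcal A)}\le\|(X-\E X)\one_{\mathcal A}\|_2
+\|X\one_{\mathcal A}\|_2\le\sqrt{\Var X}+u .
\]
By \eqref{eq:small}, $\sqrt{\Var X}\ge\sqrt{c_1c_3u/2}-u$. A small constant $u$
makes the right side a positive constant.

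\emph{Step 4: the data term.} Let $\Phi=\mu-c_0$, which has mean zero and is
$2\gamma$-Lipschitz. By Lemma~\ref{lem:gram},
$\|q\|_4\le2\sum_m\|z_m\|\le C\sqrt M$. For $u>0$, H\"older's inequality gives
\[
\E\Phi^2q^2\le u^2+\|\Phi\|_8^2\;\P(|\Phi|>u)^{1/4}\,\|q\|_4^2 .
\]
Take $u=C\gamma\sqrt{\log2M}$. By (F2) the right side is at most
$C\gamma^2\log2M=Cc_*/M$. Since $(\mu-\mu_S)q=X/\sqrt M+\Phi q$, its standard
deviation is at least $(c-C\sqrt{c_*})/\sqrt M$. We fix $c_*$ so that this is at
least $c/(2\sqrt M)$.
\end{proof}

\subsection{One Step}

\begin{lemma}\label{lem:step}
Let $S$ be admissible. Let $\mu,\mu'$ be flat, and let $\mu-\mu'$ be
$\Delta_0$-Lipschitz with $\Delta_0\ge1/N$. Let $Z,Z'$ be given by \eqref{eq:Z}
with $R=\mu-\mu_S$ and $R'=\mu'-\mu_S$. If $L\ge CL_0$ and
\[
\eps_1:=C\Delta_0\sqrt M\,(\sqrt{L\iota}+L_0)\le1,
\]
then $Z\approx_{\eps_1,\delta/(2T)}Z'$.
\end{lemma}

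\begin{proof}
Write $w=\sqrt\xi\,u$. Here $\xi=\|w\|^2/d$, and $u$ is independent of $\xi$ and
uniform on the sphere of radius $\sqrt d$. By homogeneity,
\[
V:=R(w)v(w)=\xi A,\qquad A=R(u)v(u),
\]
and similarly $V'=\xi A'$. By Stirling's formula, $\xi$ has density at least
$c\sqrt d$ on $[1,1+d^{-1/2}]$. So we may take $\omega=d^{-1/2}$ and $p=c$ in
Theorem~\ref{th:avg}.

\emph{Moments.} Lemmas~\ref{lem:gram} and~\ref{lem:var} give
$\Sigma=\mathrm{Cov}(V)\succeq(c/M)I$. Since $\E\xi^2\le2$, also
$\E AA^\top=\E VV^\top/\E\xi^2\succeq(c/M)I$. The same holds for $V'$ and $A'$.
For every $z$, (F2) and Lemma~\ref{lem:var} give
\[
|\ip z{\E V'-\E V}|=|\E[(\mu'-\mu)q_z]|\le\Delta_0\|q_z\|_2
\le C\Delta_0\sqrt M\,(z^\top\Sigma z)^{1/2}.
\]
This means that $\nu\le C\Delta_0\sqrt M$.

\emph{Truncation.} By homogeneity, $R(u)$ and $R'(u)$ have mean zero. Given any
constant $C'$, (F2) and the $\chi^2$ tail bound provide a constant $C$ such that,
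with probability at least $1-e^{-C'\iota}$,
\[
|R(u)|,|R'(u)|\le C\sqrt{\iota/M},\qquad|R(u)-R'(u)|\le C\Delta_0\sqrt\iota,
\qquad\xi\le C\iota .
\]
Set $A=A'=0$ when a condition on $u$ fails, and replace $\xi$ by
$\min\{\xi,C\iota\}$. This preserves independence and the density bound. Since
$\|v(u)\|\le\sqrt{Md}$, we may now take
\[
\Lambda=C\iota^{3/2}\sqrt d,\qquad\Delta=C\iota^{3/2}\Delta_0\sqrt{Md}.
\]
Before truncation, $\|A\|,\|A'\|\le Cd$ and $\E\xi^4\le C$. By the
Cauchy--Schwarz inequality, truncation changes all first and second moments by at
most $Cd^2e^{-C'\iota/2}$ in norm. For large $C'$ this is an arbitrarily small
multiple of $1/(MN)$. The moment bounds above therefore persist with other
constants.

\emph{Conclusion.} Apply Theorem~\ref{th:avg} with $\ell=C'\iota$ and
$\lambda=c/M$. We get $L_*\le CMd^2\iota^5=CL_0$ and
$\Delta/\Lambda\le C\Delta_0\sqrt M$, which gives the stated $\eps_1$. Undoing
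the truncation adds at most $(1+e)Le^{-C'\iota}$ to the additive error. The total
is at most $13Le^{-C'\iota}\le\delta/(2T)$. Exchanging $\mu$ and $\mu'$ gives the
reverse inequality.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:all}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:basic}, $\mu_D$ and $\mu_{D'}$ are flat, and
Lemma~\ref{lem:step} applies with $\Delta_0=2/N$. Given a common history, either
both runs have stopped or both use the same admissible set. The weights are
fresh, so the conditional laws of the next step satisfy
$\approx_{\eps_1,\delta/(2T)}$. If the constant in \eqref{eq:eps} is large
enough, then $4\eps_1\sqrt{T\iota}\le\eps\le1$. Now (F1) with $\delta'=\delta/2$
gives the parameter $\eps_1\sqrt{2T\iota}+2T\eps_1^2\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
The safeguarded target has Lipschitz constant at most
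$\gamma+d^{-1/2}\le2\gamma$, so it is flat for every dataset. For neighbors, the
two targets differ by
\[
(\alpha_D-\alpha_{D'})(\mu_D-\mu_{\mathrm U})+\alpha_{D'}(\mu_D-\mu_{D'}).
\]
Since $\|\Gamma_D\|\ge1/d$, the function $\mu_D-\mu_{\mathrm U}$ is
$2\|\Gamma_D\|^{1/2}$-Lipschitz. The map $x\mapsto\min\{1,\gamma x^{-1/2}\}$ has
derivative at most $1/(2\gamma\sqrt x)$ in absolute value. By
Lemma~\ref{lem:basic}(ii),
\[
|\alpha_D-\alpha_{D'}|\le\frac1{2N\gamma}\Big(\frac2{\|\Gamma_D\|}\Big)^{1/2}.
\]
The difference of the targets thus has Lipschitz constant at most
$\sqrt2/(N\gamma)+2/N\le4/(N\gamma)$. We repeat the previous proof with
$\Delta_0=4/(N\gamma)$. Finally, $\alpha_D=1$ under Assumption~\ref{as:spread}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nostop}}
By Lemma~\ref{lem:basic}(ii), it suffices to treat one dataset with
$\|\Gamma_D\|\le2cM^{-4}$. For small $c$, its mean feature is flat. Let
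$\mathcal L(S)=\frac12\E R^2$, so that $\nabla\mathcal L=-\bar Z/M$.

\emph{Low loss implies admissibility.} Let $G^*$ be the Gram matrix of $S^{(0)}$,
and let $g^*=-1/(M-1)$. For $S$ with unit columns,
\[
\mathcal L(S)=\frac1{2M^2}\sum_{m\ne m'}\kappa(G_{mm'})
+\E[(\mu_D-c_0)(c_0-\mu_S)]+\text{const}.
\]
The middle term is at most $\|\Gamma_D\|^{1/2}$ in absolute value. Also
$\sum_{m\ne m'}(G_{mm'}-g^*)=\|\sum_ms_m\|^2\ge0$. Expanding $\kappa$ at $g^*$
with (F5) therefore gives
\begin{equation}\label{eq:barrier}
\|G-G^*\|_F^2\le8\pi M^2
\big(\mathcal L(S)-\mathcal L(S^{(0)})+2\|\Gamma_D\|^{1/2}\big).
\end{equation}
Since $\|G^*\|\le3/2$ and $|g^*|\le1/2$, the set $S$ is admissible whenever
$\|G-G^*\|_F\le1/4$.

\emph{The loss barely increases.} By Lemma~\ref{lem:basic}(iii) with $a=\iota$,
with probability at least $1-\delta$ every executed step has
$\|Z-\bar Z\|^2\le Cd\iota/L\le1$. By (F5), $\|\bar Z_m\|\le1$, and $\bar Z$ is
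$C$-Lipschitz in $S$ on the product of unit spheres, for the Frobenius norm.

Let $P_m=I-s_ms_m^\top$. For $\eta\le1/8$, the standard rule moves $s_m$ for unit
time along the great circle with initial velocity $\eta_mP_mZ_m$, for some
$\eta_m\in[\eta/2,2\eta]$. Integrating $\nabla\mathcal L$ along these arcs, we
find that the next iterate $S^+$ satisfies
\[
M\big(\mathcal L(S^+)-\mathcal L(S)\big)\le
\sum_m\Big(-\eta_m\ip{\bar Z_m}{P_mZ_m}+C\eta_m^2\|P_mZ_m\|^2\Big)
\le\eta\|Z-\bar Z\|^2 .
\]
The last step uses $\eta\le c$ and
$-2\ip{\bar Z_m}{P_mZ_m}\le\|Z_m-\bar Z_m\|^2-\|P_mZ_m\|^2$. Every iterate thus
has $\mathcal L(S)-\mathcal L(S^{(0)})\le C\eta Td\iota/(ML)$. Under the
hypotheses, the right side of \eqref{eq:barrier} is at most $1/16$, so the test
is always passed.

Removing the test changes the law of each transcript by at most $\delta$ in total
variation. This adds at most $(1+e)\delta$ to the additive error. \qed

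\section{Proof of Main Theorems: Lower Bounds}\label{app:lower}

Since $\sigma(-t)-\sigma(t)=-t$, we have $\mu_{D'}(w)-\mu_D(w)=-\ip wx/N$. By
symmetry, $\E[ww^\top\one\{\ip ws>0\}]=I/2$. Hence, for all $S$ with unit columns
and all $m$,
\begin{equation}\label{eq:shift}
\bar Z_m(D',S)-\bar Z_m(D,S)=-\frac x{2N}.
\end{equation}

\emph{Part (a).} We may assume $\eps\le1$. Let $T'$ be the number of executed
steps. Consider the following function of the transcript:
\[
W=\frac1{TM}\sum_{t\le T'}\sum_m\ip x{Z^{(t)}_m-\bar Z_m(D,S^{(t-1)})}.
\]
Under either dataset, the contribution of one neuron to $\frac1M\sum_m\ip x{Z_m}$
is at most $|R(w)\ip wx|/L$ in absolute value, and
$\E[R(w)^2\ip wx^2]\le C/M$ by (F2). Under $D$, the variable $W$ is thus a sum of
martingale differences with $\E W^2\le C/(MTL)$. Under $D'$, by \eqref{eq:shift},
it is such a sum minus $T'/(2NT)$. Writing $\E'$ for expectation under $D'$, we
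obtain
\[
|\E W-\E'W|\ge\frac1{4N},\qquad
(\E W^2)^{1/2},\,(\E'W^2)^{1/2}\le b:=\frac C{\sqrt{MTL}}+\frac1{2N}.
\]
Let $\mathsf P,\mathsf P'$ be the two laws of the transcript. As measures,
\[
(\mathsf P-\mathsf P')_+\le(e^\eps-1)\mathsf P'+(\mathsf P-e^\eps\mathsf P')_+ .
\]
The last measure is dominated by $\mathsf P$ and has mass at most $\delta$. By
the Cauchy--Schwarz inequality,
$\int|W|\,d(\mathsf P-\mathsf P')_+\le(2\eps+\sqrt\delta)b$. The same holds with
the laws exchanged. Hence $1/(4N)\le2(2\eps+\sqrt\delta)b$, which is the claim.

\emph{Part (b).} By \eqref{eq:shift} and the triangle inequality, no $S$ has
converged for both datasets. The event that the output has converged for $D$
therefore has probability at least $1-\beta$ under $D$ and at most $\beta$ under
$D'$. So $1-\beta\le e^\eps\beta+\delta$.

\emph{Part (c).} Let $S^{(0)}$ consist of $M$ orthonormal vectors, and let $D$
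contain $N/M$ copies of each. Then $R\equiv0$, so $Z^{(1)}=0$ under $D$. If
$x=s_m$, then under $D'$
\[
\ip x{Z^{(1)}_m}=-\frac1{NL}\sum_j\sigma(\ip{w_j}x)^2,
\]
which is non-zero with probability $1-2^{-L}$. \qed

\section{Proof of Main Theorems: Multi-Index Tasks}\label{app:utility}

We prove Theorem~\ref{th:utility}. Constants here may depend on $\sigma^*$, and
$d$ is large. The class has the bounded density
$\varrho(g)=\sigma^*(B^\top g)/\E\sigma^*(B^\top g)$ with respect to $N(0,I_d)$.
Moreover $H=BH_0B^\top$ for an $r\times r$ matrix $H_0$ that does not depend on
$d$.

\subsection{Moments of the Data}
Let $x$ be a record and $a$ a unit vector. Since $\varrho$ is even and bounded,
$\E x=0$ and $\E\ip ax^4\le Cd^{-2}$. For the second moment we use
\[
\frac1{\|g\|^2}=\frac1d+\frac{d-\|g\|^2}{d^2}
+\frac{(d-\|g\|^2)^2}{d^2\|g\|^2}.
\]
Multiply by $\varrho(g)\ip ag^2$ and take expectations. This factor depends only
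on the projection of $g$ to a subspace of dimension at most $r+1$, so its
covariance with $\|g\|^2$ is $O(1)$. The last term of the identity has $L^2$ norm
$O(d^{-2})$. Therefore $\E xx^\top=(I+H)/d+O(d^{-2})$ in operator norm.

The tensors $x^{\otimes k}$ have unit Frobenius norm. By Chebyshev's inequality,
with probability at least $0.999$ their empirical means for $k=1,2,4$ are within
$CN^{-1/2}$ of their expectations. Put $b=N^{-1/2}+d^{-2}$ and
$\bar x=\frac1N\sum_nx_n$. On this event,
\begin{equation}\label{eq:moments}
\|\bar x\|\le Cb,\qquad\Big\|\Gamma_D-\frac{I+H}d\Big\|\le Cb,\qquad
\sup_{\|a\|=1}\frac1N\sum_n\ip a{x_n}^4\le Cb .
\end{equation}
In particular $\|\Gamma_D\|\le C/d$, so Assumption~\ref{as:spread} holds.

\subsection{The Update Is a Power Iteration}
This step is the counterpart for DM of Theorem 4.1 of \citet{kinoshita2026}. Let
$s$ be a unit vector and $u_n=\ip{x_n}s$. By (F5),
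\begin{align*}
\pi(s+2\bar Z)
&=\frac1N\sum_n\Big[\big(\tfrac\pi2+\arcsin u_n\big)x_n+\sqrt{1-u_n^2}\;s\Big]\\
&=\alpha(s)\,s+\Gamma_Ds+\tfrac\pi2\bar x
+\frac1N\sum_n(\arcsin u_n-u_n)x_n,
\end{align*}
where $\alpha(s)=\frac1N\sum_n\sqrt{1-u_n^2}\in[1-\|\Gamma_D\|,1]$. We have
$|\arcsin u-u|\le|u|^3$. By H\"older's inequality and \eqref{eq:moments}, the
last sum has norm at most $Cb$.

By Lemma~\ref{lem:basic}(iii), with probability at least $0.999$ all steps have
$\|Z-\bar Z\|\le C\sqrt{d\log d/L}$. We divide the update by
$\alpha(s)+1/d=1+O(1/d)$ and obtain
\[
s^{(t)}\ \propto\ \Big(I+\frac Hd\Big)s^{(t-1)}+e_t,\qquad
\|e_t\|\le C\big(b+\sqrt{d\log d/L}\big)\le\zeta:=c'd^{-3/2}.
\]
The constant $c'$ can be made as small as we wish by enlarging the constant in
the theorem.

\subsection{Convergence}
We follow the analysis of the noisy power method by \citet{hardt2014}. Let
$\lambda_1>0$ be the top eigenvalue of $H$, and let $\Pi$ project on its
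eigenspace, which lies in $S^*$. Let $\lambda_2\ge0$ be the next distinct
eigenvalue. The gap $\lambda=\lambda_1-\lambda_2$ does not depend on $d$, and
$I+H/d\succeq0$ for large $d$. Put
\[
\vartheta_t=\|(I-\Pi)s^{(t)}\|\,/\,\|\Pi s^{(t)}\|,
\]
so that $1/\|\Pi s^{(t)}\|\le1+\vartheta_t$. With probability at least $0.999$,
the random start has $\vartheta_0\le C_1\sqrt d$ for an absolute constant $C_1$.

Suppose $\vartheta_t\le C_1\sqrt d$. For small $c'$ we have
$\zeta(1+\vartheta_t)\le\lambda/(4d)$, and so
\[
\vartheta_{t+1}\le
\frac{(1+\lambda_2/d)\vartheta_t+\zeta(1+\vartheta_t)}
{1+\lambda_1/d-\lambda/(4d)}
\le\Big(1-\frac\lambda{4d}\Big)\vartheta_t+\zeta .
\]
For small $c'$ we also have $4d\zeta/\lambda\le d^{-1/2}/2$. The bound
$\vartheta_t\le C_1\sqrt d$ therefore persists by induction, and
\[
\mathrm{dist}(s^{(T)},S^*)\le\vartheta_T\le
e^{-\lambda T/(4d)}C_1\sqrt d+\tfrac12d^{-1/2}\le d^{-1/2}.
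\]
The three events used above fail with total probability below $0.01$.

Finally, suppose that $N$ and $1/\delta$ are polynomial in $d$. Then
$\iota=O(\log d)$ and $L_0=\tilde O(d^2)$, so $L\ge CL_0$ for large $d$.
Substituting $M=1$, $T=\tilde O(d)$ and $L=\tilde O(d^4)$ in \eqref{eq:eps} gives
$\eps=\tilde O(d^{5/2}/N)$. \qed

\end{document}
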